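# How Much Asymmetry Removes Gradualism? Classifying Markov Equilibria in the Game of Variable Contributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kwon's game of irreversible contributions, at linear cost, to a stock of common good that follows a nondegenerate one-dimensional diffusion. We keep his single-threshold assumptions and take the state space to be unbounded above. A Markov strategy consists of finitely many lump-sum intervals and a locally finite measure, which is integrated against symmetric local time. Payoffs are not assumed to be smooth. For two players, we determine every Markov perfect equilibrium in this class, up to play below the highest reflecting barrier. Either the equilibrium is unique, or the equilibria form a one-parameter family whose members, except the two ends, involve neither lump sums nor reflection. The sign of one explicit quantity decides which case holds. In a standard example, such gradual equilibria persist up to a cost ratio between 2.87 and 2.90. For any number of players, contributions stop at some player's stand-alone threshold, and above it that player earns exactly her stand-alone payoff. This last conclusion fails without noise.

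Keywords: free rider problem, singular control game, Markov perfect equilibrium, local time, gradualism

## 1 Introduction

A stock of common good, such as the goodwill that generic advertising builds for a commodity, decays unless somebody pays to restore it. Each beneficiary would like another to pay. Kwon (2019) models this conflict as a game of singular control. He finds that identical players can settle into a Markov perfect equilibrium (MPE) in which they contribute gradually and each earns only what she would earn alone. He also proves that no MPE in regular controls with $C^2$ payoffs exists once the players' stand-alone thresholds differ. In the asymmetric equilibria that he constructs, one player eventually reflects the stock at her own threshold. He concludes that asymmetry mitigates the inefficiency of gradualism.

Whether it does depends on the whole set of equilibria. We therefore ask what this set is, which payoffs it contains, and how much asymmetry reduces it to a single point.

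We allow a player to contribute through a rate, through lump sums and reflection, and through any locally finite mixture of local times. The last option includes *skew points*, at which the stock is only partially reflected. We call the highest reflecting barrier the *floor*. The stock never falls below the floor once it is there, and we classify play at and above it. An equilibrium with no floor, and hence no lump sums, is called *gradual*. Within this strategy class, and under Assumptions 1–3 below, we obtain three results.

First, with any number of players, every MPE has a rigid structure (Theorem 1). The cost of the floor is never shared. Above it, each player uses an ordinary rate and at most one skew point. Contributions stop at the stand-alone threshold of some player, who gains nothing above that threshold from the presence of the others.

Second, for two players we list all the equilibria (Theorem 2). Each is determined by the identity of that player and the rent of her opponent. Some have a shape with no counterpart in Kwon (2019): as the stock falls, both players contribute, then both pause, and then both resume.

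Third, we find the exact set of two-player equilibrium rents and a necessary and sufficient condition for uniqueness (Theorem 3). Gradual equilibria exist whenever the equilibrium is not unique. Under moderate asymmetry, one of them holds both players to their stand-alone payoffs at all states above both thresholds. If the players differ only in cost, a larger cost gap preserves uniqueness (Proposition 1).

The closest work is on the war of attrition under uncertainty. Georgiadis et al. (2022) show that asymmetry destroys equilibria with absolutely continuous concession rates. Décamps et al. (2022) represent Markov strategies by measures, show that concession at local time can restore attrition, and characterize the equilibria by a variational system. We borrow from them both the use of measures and the idea that an atom can offset asymmetry. Kim and Kwon (2022) construct mixed equilibria under moderate asymmetry in a contribution game with fixed costs.

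In singular control games, De Angelis and Ferrari (2018) obtain equilibria in reflection strategies. Chlebicki and Lindensjö (2025) introduce strategies that combine rates, jumps and skew points, and use them to construct equilibria of an extraction game. Our strategy class is modeled on theirs. These papers construct and verify equilibria, whereas most of our work goes into showing that there are no others. Jaakkola and Wagener (2020) find all symmetric equilibria of a deterministic differential game with a public good. We know of no earlier classification for the present game.

Section 2 presents the model and the structure theorem. Section 3 examines the role of noise and classifies the two-player equilibria. Section 4 discusses the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Contribution Game with Measure-Valued Strategies

### 2.1 The Model

There are $N\ge2$ players. The stock takes values in $I=(a,\infty)$, where $-\infty\le a<\infty$, and satisfies
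$$dZ_t=\mu(Z_t)dt+\sigma(Z_t)dW_t+\sum_i d\xi_{it},\qquad Z_{0-}=x .$$
The cumulative contribution $\xi_i$ is adapted, nondecreasing and càdlàg. With a discount rate $r>0$, player $i$ receives
$$V_i(x)=\mathbb E^x\int_{[0,\infty)}e^{-rt}\big(\pi_i(Z_t)dt-d\xi_{it}\big).$$
Each payoff has been divided by the player's unit cost. Thus a player with profit flow $\pi$ and unit cost $k$ has $\pi_i=\pi/k$.

Let $X$ be the uncontrolled process, and let $\mathcal A=\frac12\sigma^2\partial_x^2+\mu\partial_x-r$. Let $\phi>0$ be the decreasing fundamental solution of $\mathcal A\phi=0$. Put
$$R\pi_i(x)=\mathbb E^x\int_0^\infty e^{-rt}\pi_i(X_t)dt,\qquad q_i(x)=\pi_i(x)+\mu(x)-rx,\qquad F_i=\frac{1-(R\pi_i)'}{\phi'}.$$

**Assumption 1.** The functions $\mu$ and $\sigma$ are Lipschitz, $\sigma>0$, $X$ does not leave $I$, and $\mathbb E^x[e^{-rt}X_t^-]\to0$ as $t\to\infty$.

**Assumption 2.** Each $\pi_i$ is continuous, strictly increasing and bounded above, and $\mathbb E^x\int_0^\infty e^{-rt}|\pi_i(X_t)|dt<\infty$.

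**Assumption 3.** Each $q_i$ increases strictly from $-\infty$ on $(a,x_i^*]$ and decreases strictly on $[x_i^*,\infty)$, for some $x_i^*\in I$. Each $F_i$ attains its maximum at some $\theta_i\in I$.

These conditions are taken from Kwon (2019), who obtains the maximum of $F_i$ in the proof of his Lemma 1.

### 2.2 Benchmark: A Family of Single Decision Maker Solutions

We drop the player index in this subsection. Let $T^y$ solve
$$\mathcal AT+\pi=0,\qquad T(y)=y+q(y)/r,\qquad T'(y)=1 .$$
Equivalently, $T^y$ is the solution with $T'(y)=1$ and $T''(y)=0$. The function $Y=R\pi+F(\theta)\phi$ satisfies $Y'\le1$ on $I$, with equality at $\theta$. Hence $Y=T^\theta$.

For $w\in\mathbb R$ we define $U^w\in C^1(I)$ as follows. If $rw\ge q(x^*)$, put $U^w(x)=x+w$. Otherwise, let $y<x^*$ solve $q(y)=rw$, and put
$$U^w(x)=x+w\ \text{ for }x\le y,\qquad (U^w)'=\min\{1,(T^y)'\}\ \text{ on }[y,\infty).$$
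Let $\Gamma(w)=\{x:(U^w)'(x)<1\}$.

**Lemma 1.** *Under Assumptions 1–3, the following hold.*

*(i) If $y<x^*$, there is $c(y)\in(x^*,\infty]$ such that $(T^y)'<1$ on $(y,c(y))$ and $(T^y)'>1$ on $(c(y),\infty)$. If $y\ge x^*$, then $(T^y)'>1$ on $(y,\infty)$. Thus $\Gamma(w)$ is empty or equals $(y,c(y))$.*

*(ii) We have $r(U^w(x)-x)\ge q(x)$ for $x\notin\Gamma(w)$. The slope $(U^w)'$ is nondecreasing in $w$. For each $x$, the map $w\mapsto U^w(x)$ is an increasing homeomorphism of $\mathbb R$.*

*(iii) We have $\theta<x^*$, and $\theta$ is the only $y\le x^*$ for which $T^y-R\pi$ is a multiple of $\phi$.*

*(iv) If $G=R\pi+A\phi$ and $G'(z)=0$, then $rG(z)>\pi(z)$ and $G''(z)>0$. In particular, $Y'>0$ on $[\theta,\infty)$.*

A player who is alone reflects the stock at $\theta$ (Kwon 2019, Lemma 1). Her *stand-alone payoff* $V^0$ equals $Y$ above $\theta$ and has slope one below it. Thus $V^0=U^{w^0}$ for $w^0=q(\theta)/r$, and
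$$V^0\le Y,\qquad (V^0)'\ge Y',\qquad (V^0)'>0\qquad\text{on }I.\tag{1}$$

### 2.3 Markov Strategies

Let $L^y$ be the symmetric semimartingale local time of $Z$ at $y$. A *Markov strategy* is a pair $(\nu_i,D_i)$. Here $\nu_i$ is a locally finite nonnegative measure on $I$. The set $D_i$ is a finite union of relatively closed intervals or points, and is bounded above.

Player $i$ contributes $\int L_t^y\,\nu_i(dy)$. A rate $u_i(Z_t)dt$ corresponds to $\nu_i(dx)=u_i\sigma^{-2}dx$, and an atom gives a skew point. In addition, whenever the stock lies in a component of $D=\bigcup_iD_i$, it is lifted to the right endpoint and reflected there. The players with $z\in D_i$ share equally the cost of a lift across $z$. They also share the cost of reflection at $z$ that atoms do not already cover.

Write $\nu=\sum_i\nu_i$ and $\nu_{-i}=\nu-\nu_i$. An atom of mass one reflects the stock, and a larger atom admits no solution (Harrison and Shepp 1981). We call a profile *admissible* if $\nu(\{y\})\le1$ for all $y$, with equality at finitely many points at most, and $Z$ does not explode.

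The *floor* $\ell$ is the largest point of $D\cup\{y:\nu(\{y\})=1\}$. We put $\ell=a$ if this set is empty. Started at or above $\ell$, the stock is a regular diffusion, unique in law, and is reflected at $\ell$ if $\ell>a$ (Le Gall 1984; see the Appendix). Lower initial states are handled by pasting finitely many such diffusions.

A *deviation* of player $i$ is any nonexploding weak solution in which the others follow their rules and $\xi_i$ is an arbitrary adapted nondecreasing càdlàg process. It need not be Markov. An *MPE* is an admissible profile with finite payoffs from which no deviation is profitable at any initial state. It is *gradual* if $\ell=a$.

We identify two profiles if they have the same floor, the same division of cost at the floor, and the same measures above it. All uniqueness statements refer to this identification.

### 2.4 Structure of an Equilibrium

Let $\mathcal C$ be the support of $\nu$ in $(\ell,\infty)$, together with $\ell$ if $\ell>a$. This is the set of states at or above the floor where somebody contributes.

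**Theorem 1.** *Under Assumptions 1–3, every MPE of the $N$-player game has the following properties.*

*(i) If $\ell>a$, one player bears the entire cost of reflection at $\ell$.*

*(ii) On $(\ell,\infty)$, each $\nu_i$ is the sum of a measure with locally bounded density and at most one atom. No two players have an atom at the same point of $(\ell,\infty)$, and the player who pays for the floor has none there.*

*(iii) There is a player $i$, called the leader, such that $\max\mathcal C=\theta_i$ and $V_i=V_i^0$ on $[\theta_i,\infty)$.*

Nobody contributes above the leader's threshold. Hence $V_j=Y_j+\rho_j\phi$ there, for constants $\rho_j$. We call $\rho_j$ the *rent* of player $j$. Above all thresholds, $\rho_j\phi$ is her gain over being alone. The leader's rent is zero.

The idea behind the theorem is as follows. Suppose that player $i$ contributes at $y$ and receives no help just above $y$. Then she must satisfy smooth fit at $y$, which reads $r(V_i(y)-y)=q_i(y)$. The left side is nonincreasing in $y$, because she can always buy stock at unit cost. The right side is strictly increasing in the relevant range. Each player therefore has at most one such point. Every skew point, the floor, and the lower end of every interval without contributions uses one of these points.

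## 3 Impact of Noise and Asymmetry on the Equilibrium Set

### 3.1 Deterministic Game

Parts (i) and (iii) of Theorem 1 hold however small $\sigma>0$ is. Both fail when $\sigma=0$.

*Example 1*: Let $I=\mathbb R$ and $\sigma=0$, and let $\mu<0$ be constant. Two identical players have a profit flow $\pi\in C^1$ that is increasing, strictly concave and bounded above, with $\pi'(\theta)=r$. A player who is alone holds the stock at $\theta$, so $V^0(\theta)=(\pi(\theta)+\mu)/r$. Let both players use the rate
$$u(x)=\big(|\mu|/2+q(\theta)-q(x)\big)\mathbf 1_{\{x\le\theta\}}.$$
Define $V$ by $V(\theta)=(\pi(\theta)+\mu/2)/r$, by $V'=1$ below $\theta$, and by $\mu V'=rV-\pi$ above $\theta$. Then $V'(\theta+)=1/2$, and $|\mu|V''\le r(1-V')$ above $\theta$. Hence $V'\le1$.

Along any deviation, $e^{-rt}V(Z_t)+\int_0^te^{-rs}(\pi\,ds-d\xi_i)$ is nonincreasing. Off $\theta$, this follows from $(\mu+u)V'-rV+\pi=0$ and $V'\le 1$. On $\{Z=\theta\}$ the continuous part of $dZ$ vanishes, so the deviator pays at the rate $|\mu|/2=\pi(\theta)-rV(\theta)$. Under $u$ the expression is constant. The profile is therefore an equilibrium with payoff $V$. The players share the cost at $\theta$, and $V>V^0$ everywhere.

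### 3.2 Asymmetric Game

We now take $N=2$ and write $\{i,j\}=\{1,2\}$.

#### 3.2.1 The List of Equilibria

In the *reflecting profile* of player $i$, we have $D_i=(a,\theta_i]$ and there are no other contributions. It gives player $j$ the rent
$$\bar\rho_j=-Y_j'(\theta_i)/\phi'(\theta_i).$$

For each $\rho\in[0,\bar\rho_j]$ we build candidate payoffs in which $i$ has rent zero and $j$ has rent $\rho$. By Lemma 1(ii), there is a unique $w$ with
$$U_j^w(\theta_i)=Y_j(\theta_i)+\rho\phi(\theta_i).\tag{2}$$
The *pause* is the set $P=\Gamma_j(w)\cap(a,\theta_i)$. It is empty or an interval $(y,c)$. We define two continuous functions.

- $V_j$ equals $Y_j+\rho\phi$ above $\theta_i$ and $U_j^w$ below $\theta_i$.
- $V_i$ equals $Y_i$ above $\theta_i$ and has slope one on $(a,\theta_i)\setminus P$. On $P$ it solves $\mathcal AV_i+\pi_i=0$ with $V_i'(c)=1$.

Put $\eta_j(\rho)=V_i'(y+)$, and put $\eta_j(\rho)=1$ if $P$ is empty.

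Suppose that $\rho<\bar\rho_j$ and $\eta=\eta_j(\rho)\ge0$. The profile $\xi(j,\rho)$ prescribes the rates
$$u_i=rV_j-\pi_j-\mu,\qquad u_j=rV_i-\pi_i-\mu\qquad\text{on }(a,\theta_i)\setminus P,\tag{3}$$
and zero rates elsewhere. Player $i$ has an atom $\beta_i$ at $\theta_i$. If $P\ne\emptyset$, player $j$ has an atom $\beta_j$ at $y$. The masses are
$$\beta_i=\frac{V_j'(\theta_i-)-V_j'(\theta_i+)}{V_j'(\theta_i-)+V_j'(\theta_i+)},\qquad \beta_j=\frac{1-\eta}{1+\eta}.\tag{4}$$
If $\eta>0$, there are no lump sums. If $\eta=0$, we replace the atom at $y$ and the rates below $y$ by $D_j=(a,y]$, and we redefine $V_i$ to be constant on $(a,y]$.

The rates (3) are Kwon's indifference rates: each player contributes just enough to keep the other willing to contribute.

**Theorem 2.** *Let $N=2$ and let Assumptions 1–3 hold. For either choice of $(i,j)$, the following profiles are MPE:*

*(a) the reflecting profile of player $i$, if $\bar\rho_j\ge0$;*

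*(b) the profile $\xi(j,\rho)$, if $0\le\rho<\bar\rho_j$ and $\eta_j(\rho)\ge0$. Its payoffs are $V_i$ and $V_j$.*

*Up to the identification in Section 2.3, there are no other MPE.*

*Remark*: A profile in (b) is purely absolutely continuous only if $P=\emptyset$ and $\beta_i=0$. This forces $Y_j'(\theta_i)=1$, and hence $\theta_i=\theta_j$ by Lemma 1. Kwon's nonexistence theorem for regular controls therefore holds here without his $C^2$ hypothesis. Gradual equilibria escape it through skew points.

#### 3.2.2 Equilibrium Payoffs and Uniqueness

Label the players so that $\theta_1\ge\theta_2$. Then $\bar\rho_2>0$ by Lemma 1(iv), while $\bar\rho_1$ has the sign of $Y_1'(\theta_2)$. Put $\eta^*=\eta_2(\bar\rho_2)$.

**Theorem 3.** *Let $N=2$, let $\theta_1\ge\theta_2$, and let Assumptions 1–3 hold.*

*(i) If $\eta^*\le0$, the reflecting profile of player 1 is the only MPE.*

*(ii) If $\eta^*>0$, there is $\underline\rho\in[0,\bar\rho_2)$ such that the set of equilibrium rents $(\rho_1,\rho_2)$ is*
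$$\big(\{0\}\times[\underline\rho,\bar\rho_2]\big)\cup\big([0,\bar\rho_1]\times\{0\}\big).$$
*The second part is empty if $\bar\rho_1<0$, and $\underline\rho=0$ if and only if $\bar\rho_1\ge0$. The set is therefore a segment or an L-shaped line. Each of its points comes from exactly one MPE. This MPE is gradual if and only if the point is not one of the two ends.*

*(iii) If $Y_1'(\theta_2)>0$, then case (ii) holds and the rents $(0,0)$ come from a gradual MPE. In it, both players use the rates (3) below $\theta_2$ and nobody contributes above $\theta_2$. The only possible atom is player 2's at $\theta_2$, of mass $(1-Y_1'(\theta_2))/(1+Y_1'(\theta_2))$.*

For identical players, the equilibrium in (iii) is Kwon's. Since $Y_1'(\theta_1)=1$ and $Y_1''(\theta_1)=0$, its atom is $o(\theta_1-\theta_2)$ as $\theta_2\uparrow\theta_1$ with player 1 fixed. A small asymmetry thus leaves the complete dissipation of rents in place.

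When the players differ only in cost, the criterion reduces to a threshold.

**Proposition 1.** *Let $1\le k<\tilde k$, and let Assumptions 1–3 hold for $\pi$, $\pi/k$ and $\pi/\tilde k$. If the MPE is unique for $(\pi_1,\pi_2)=(\pi,\pi/k)$, then it is unique for $(\pi,\pi/\tilde k)$.*

*Example 2*: Let $I=\mathbb R$, $\mu=-1$, $\sigma=r=1$, and $\pi(x)=1-e^{-0.3x}$. Let $\pi_1=\pi$ and $\pi_2=\pi/k$ with $k\ge1$. Put $\gamma=\sqrt3-1$, so that $\phi(x)=e^{-\gamma x}$. Then
$$K:=e^{-0.3\theta_1}=\tfrac{10}3+\tfrac\gamma2,\qquad e^{0.3(\theta_1-\theta_2)}=k,\qquad Y_1'(\theta_1-t)=\frac{\gamma e^{0.3t}-0.3e^{\gamma t}}{\gamma-0.3}.$$
This gives $\theta_1\approx-4.3605$, as in Kwon's examples. We have $\bar\rho_1\ge0$ if and only if $k\le(\gamma/0.3)^{0.3/(\gamma-0.3)}\approx1.858$. The reciprocal is the critical value $0.5383$ that he finds numerically, beyond which the high-cost player's reflecting profile is not an equilibrium. Uniqueness, however, requires considerably more asymmetry.

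At $\rho=\bar\rho_2$ we have $V_2(\theta_1)=-7/(3k)$. Put
$$\lambda(t)=k\big[V_2(\theta_1)-\theta_1-q_2(\theta_1-t)\big]=Ke^{0.3t}+k(1-t)-\tfrac{10}3 .$$
This convex function has its minimum at $t^*=\theta_1-x_2^*=\frac{10}3\ln\frac{k}{0.3K}$.

For $k=2.87$, we have $\lambda(t^*)>0.01$. The pause is empty, so $\eta^*=1$ and there is a continuum of gradual equilibria.

For $k=2.9$, we have $t^*>3.2$ and $\lambda(2.87)<-0.005$. If a point $x\in[x_2^*,\theta_1)$ lies outside the pause, then $V_2$ has slope one on $[x,\theta_1)$, and Lemma 1(ii) gives $\lambda(\theta_1-x)\ge0$. So the pause contains $J=[\theta_1-3.2,\theta_1-2.87]$. Suppose that $\eta^*>0$. By Lemma A.3, $p=V_1'$ lies in $[0,1]$ on $J$. On $J$ we also have
$$p'=2\big(V_1-x-q_1-1+p\big)\ge2\big(q_1(\theta_1)-q_1-1+p\big)\ge2(1.18+p).$$
Then $p\ge1.18(e^{0.66}-1)>1$ at the right end of $J$, a contradiction. Hence the MPE is unique.

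By Proposition 1, gradual equilibria exist for all $k\in[1,2.87]$ and for no $k\ge2.9$.

## 4 Discussions

### 4.1 Relation to the War of Attrition

In the asymmetric war of attrition of Décamps et al. (2022), the equilibrium measures are essentially discrete, and the players' atoms alternate. Here the measures are absolutely continuous apart from at most one atom per player. The reason is that a contribution does not end the game. A player's indifference fixes the slope of her payoff but leaves its level free. A single kink can therefore bring the second player to indifference, and ordinary rates can keep both players there.

Theorem 1(iii) also recalls the exponential bandit game of Keller et al. (2005), in whose symmetric equilibrium experimentation stops at the single-agent cutoff.

### 4.2 Scope of the Classification

We do not classify play below the floor, where Kwon's Proposition 1 already exhibits further multiplicity. For $N\ge3$, Theorem 1 gives necessary conditions only. The symmetric version of local time, also used by Chlebicki and Lindensjö (2025), is part of the model. We make no claim about one-sided local times, measures that are not locally finite, or history-dependent equilibria.

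## 5 Conclusions

Within our strategy class, the Markov equilibria of the two-player game form a point or a one-parameter family. Noise ensures that, above both thresholds, at most one player benefits from the other's presence. Asymmetry removes gradualism exactly when it leaves a unique equilibrium, and in Example 2 this takes a cost ratio of almost three. A planner who relies on heterogeneity to rule out gradualism may therefore need a great deal of it. The equilibrium payoff set for three or more players remains to be determined.

## Appendix A: Mathematical Proofs

Let $S'(x)=\exp(-\int^x2\mu/\sigma^2)$ and $m'=2/(\sigma^2S')$. Then $(f'/S')'=m'(\mathcal Af+rf)$.

**Lemma A.1.** *Let $f\in C^2(I)$ and $z\in I$.*

*(a) If $f'(z)\ge0$ and $\mathcal Af+rf(z)\ge0$ on $(z,d)$, then $f'\ge0$ on $(z,d]$.*

*(b) If $f'(z)\le0$ and $\mathcal Af+rf(z)\ge0$ on $(d,z)$, then $f'\le0$ on $[d,z)$.*

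*In each case the conclusion is strict if either hypothesis is strict.*

**Proof**: We have
$$\frac{f'(x)}{S'(x)}=\frac{f'(z)}{S'(z)}+\int_z^xm'(v)\Big[\mathcal Af(v)+rf(z)+r\int_z^vf'\Big]dv.$$
This is a Volterra equation with a nonnegative kernel, for $f'$ to the right of $z$ and for $-f'$ to the left. Picard iteration gives the signs. ∎

**Proof of Lemma 1**: (i) Let $f=T^y-x$. Then $f'(y)=0$ and $\mathcal Af+rf(y)=q(y)-q$. Lemma A.1 gives $f'>0$ on $(y,\infty)$ if $y\ge x^*$, and $f'<0$ on $(y,x^*]$ if $y<x^*$. In the latter case let $c$ be the first zero of $f'$ above $y$, with $c=\infty$ if there is none. If $c<\infty$, then $f''(c)\ge0$, so $rf(c)\ge q(c)>q(x)$ for $x>c$. Lemma A.1 gives $f'>0$ on $(c,\infty)$.

(ii) The first claim is clear if $\Gamma(w)=\emptyset$. Otherwise it follows from $q\le q(y)$ below $y$ and $q\le rf(c)$ above $c$.

Next let $y<y'\le x^*$ and $\Delta=T^{y'}-T^y$. By (i), $\Delta'(y')>0$ and $\Delta(y')>(q(y')-q(y))/r>0$. Since $\mathcal A\Delta=0$, Lemma A.1 gives
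$$\Delta>0\quad\text{and}\quad\Delta'>0\qquad\text{on }[y',\infty).\tag{A.1}$$
Thus $(U^w)'$ is nondecreasing in $w$. For $w'>w$, the difference $U^{w'}-U^w$ equals $w'-w$ near $a$, so it is at least $w'-w$ everywhere. Continuity in $w$ follows from the continuous dependence of $T^y$ on $y$. The strict sign change in (i) also shows that $c(y)$ is continuous, with $c(y)\to x^*$ as $y\uparrow x^*$.

(iii) Since $Y=T^\theta$ and $Y'\le1$, part (i) gives $\theta<x^*$. By (A.1), no difference $\Delta$ is a multiple of $\phi$.

(iv) Suppose that $rG(z)\le\pi(z)$. Lemma A.1, applied to $-G$, gives $G'<0$ on $(z,\infty)$. But if $\tau$ is the hitting time of $z$ and $x>z$, then
$$G(x)=\mathbb E^x\Big[\int_0^\tau e^{-rt}\pi(X_t)dt+e^{-r\tau}G(z)\Big]\ge G(z).$$
This is a contradiction. Hence $\frac12\sigma^2G''(z)=rG(z)-\pi(z)>0$. Every zero of $Y'$ is therefore an upcrossing, and $Y'(\theta)=1$. ∎

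**Two tools.** Write $\bar h(x)=\frac12(h(x+)+h(x-))$. For a difference of convex functions $f$, define the measure
$$\mathcal M_if=\tfrac12df'+\sigma^{-2}(\mu f'-rf+\pi_i)\,dx+\overline{f'}\,d\nu_{-i}.$$
We use the Meyer–Itô formula (Protter 2005, Chapter IV), averaged over its left and right versions, together with the occupation time formula. For any $\xi_i$, as long as no set $D_j$ with $j\ne i$ is active, they give
$$\begin{aligned}e^{-rt}f(Z_t)+\int_{[0,t]}e^{-rs}(\pi_i\,ds-d\xi_i)={}&f(x)+M_t+\int_I\Big(\int_0^te^{-rs}dL_s^y\Big)\mathcal M_if(dy)\\&+\int_0^te^{-rs}\big(\overline{f'}(Z_s)-1\big)d\xi^c_{is}\\&+\sum_{s\le t}e^{-rs}\big(\Delta f(Z_s)-\Delta\xi_{is}\big).\end{aligned}\tag{A.2}$$
Here $M_t=\int_0^te^{-rs}(\sigma f')(Z_s)dW_s$, and $\xi_i^c$ is the continuous part of $\xi_i$.

Next, on a compact interval $[c,d]\subset I$ with $c\ge\ell$, put
$$\Lambda(x)=\frac{e^{2\nu^c((c,x])}}{S'(x)}\prod_{c<y\le x}\frac{1+\nu(\{y\})}{1-\nu(\{y\})},$$
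where $\nu^c$ is the nonatomic part of $\nu$. Then $\Lambda$ is bounded and bounded away from zero, and $d\Lambda=2\bar\Lambda(d\nu+\mu\sigma^{-2}dx)$. The change of variable $\int dx/\Lambda$, due to Le Gall (1984), turns $Z$ into a time-changed Brownian motion, reflected at the floor. This gives the diffusion described in Section 2.3. It also shows that, before $Z$ leaves an open interval, its expected discounted local time at each point of that interval is positive. Define $\Lambda_{-i}$ in the same way from $\nu_{-i}$.

For an MPE, write $p_i=V_i'$ and
$$g_i=rV_i-\pi_i-\mu=r(V_i-x)-q_i .$$

**Lemma A.2.** *In any MPE, $V_i$ is locally Lipschitz on $I\cap[\ell,\infty)$, and $p_i$ has locally bounded variation there. Moreover:*

*(a) On $(\ell,\infty)$, we have $0\le p_i\le1$ and $\mathcal M_iV_i=0$, and $\bar p_i=1$ holds $\nu_i$-almost everywhere.*

*(b) If $\ell>a$, one player $i$ pays for all reflection at $\ell$. She has $p_i(\ell+)=1$ and $g_i(\ell)\ge0$, while $p_j(\ell+)=0$ for $j\ne i$.*

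**Proof**: *Step 1: regularity.* If $\ell>a$, Tanaka's formula shows that the total push at $\ell$ is $L^\ell$. Player $i$ pays a fixed share $s_i$ of it.

On $(c,d)$, consider the equation
$$\mathcal M_if=(1-\overline{f'})\,\nu_i.\tag{A.3}$$
By the product rule $d(\Lambda f')=\bar\Lambda\,df'+\overline{f'}\,d\Lambda$, it is equivalent to
$$d(\Lambda f')=2\bar\Lambda\big[\sigma^{-2}(rf-\pi_i)dx+d\nu_i\big].$$
This Volterra equation has a unique solution for given $(f(c),f'(c+))$. The homogeneous solutions with data $(0,1)$ and $(1,0)$ are positive at $d$. We may therefore prescribe $f(d)=V_i(d)$, together with $f(c)=V_i(c)$ if $c>\ell$, or $f'(\ell+)=s_i$ if $c=\ell$.

Under equilibrium play, the left side of (A.2) is then a martingale with bounded quadratic variation until $Z$ hits $d$, or hits $c$ when $c>\ell$. When $c=\ell$, reflection adds $(f'(\ell+)-s_i)dL^\ell=0$. The strong Markov property gives $f=V_i$. So $V_i$ has the stated regularity, solves (A.3), and satisfies $p_i(\ell+)=s_i$.

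*Step 2: interior deviations.* Player $i$ can make a lump-sum contribution and then resume her strategy. Hence $p_i\le1$. She can also suspend her contributions until $Z$ leaves an interval $(c,d)$ above $\ell$. By (A.2) and (A.3), her gain is the integral of a positive function against $(1-\bar p_i)\nu_i$. This nonnegative measure must vanish, and then $\mathcal M_iV_i=0$.

*Step 3: monotonicity.* Suppose that $p_i(x+)<0$ for some $x>\ell$. For $x'>x$, stopping at the hitting time of $x'$ gives $V_i(x)\le\max\{\pi_i(x')/r,V_i(x')\}$. Since $V_i(x')<V_i(x)$ for $x'$ near $x$, we get $rV_i(x)\le\pi_i(x)$.

The equation $\mathcal M_iV_i=0$ reads $d(\Lambda_{-i}p_i)=2\Lambda_{-i}\sigma^{-2}(rV_i-\pi_i)dx$. To the right of $x$, its right side is negative as long as $p_i<0$. So $p_i<0$ on all of $(x,\infty)$, and player $i$ pays nothing there. Stopping at the hitting time of $x$ now gives $V_i(x')\ge\min\{\pi_i(x)/r,V_i(x)\}=V_i(x)$ for $x'>x$. This contradiction proves (a).

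*Step 4: the floor.* Take $i$ with $s_i>0$. If $\ell\in D_j$ for some $j\ne i$, she could stop paying at $\ell$ without changing the state process. So $\ell\notin D_j$ for all $j\ne i$, and $\nu_{-i}(\{\ell\})=1-s_i$.

For small $\varepsilon$, the interval $[\ell-\varepsilon,\ell+\varepsilon]$ meets no $D_j$ with $j\ne i$ and contains no unit atom of $\nu_{-i}$. Choose $\varepsilon$ so that $\ell-\varepsilon$ is not an atom. Consider the following deviation from the initial state $\ell$. Player $i$ only reflects at $\ell-\varepsilon$ until $Z$ reaches $\ell+\varepsilon$, and then resumes her strategy.

Let $f$ be continuous and equal to $V_i$ above $\ell$, with $f'(x)=1+K(x-\ell+\varepsilon)$ below $\ell$, where $K\ge0$. Then $\mathcal M_if=0$ above $\ell$, and
$$\mathcal M_if(\{\ell\})=\tfrac12s_i(1-s_i-K\varepsilon).$$
On $(\ell-\varepsilon,\ell)$, as $\varepsilon\downarrow0$ with $K$ fixed,
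$$\mathcal M_if\ge\big[\tfrac12K-g_i(\ell)/\sigma^2(\ell)+o(1)\big]dx.$$
If $s_i<1$, take $K$ large and then $\varepsilon$ small. If $s_i=1$ and $g_i(\ell)<0$, take $K=0$ and $\varepsilon$ small. In either case $\mathcal M_if$ is nonnegative and nonzero. Since $f'(\ell-\varepsilon)=1$, formula (A.2) shows that the deviation is strictly profitable. Hence $s_i=1$ and $g_i(\ell)\ge0$. ∎

We record two forms of $\mathcal M_iV_i=0$. With $e_i=(1-p_i)/S'\ge0$, it reads
$$de_i=-g_im'dx+2(\bar p_i/S')\,d\nu_{-i}.\tag{A.4}$$
At a point $y>\ell$ with $\beta=\nu_{-i}(\{y\})$, it gives
$$p_i(y+)=\frac{1-\beta}{1+\beta}\,p_i(y-)\le p_i(y-).\tag{A.5}$$

**Proof of Theorem 1**: Part (i) is Lemma A.2(b). Call $y\in I\cap[\ell,\infty)$ a *solo point* of player $i$ if $p_i(y+)=1$ and $\nu_{-i}$ vanishes on some interval $(y,y+\varepsilon)$.

*Step 1: each player has at most one solo point.* Let $y$ be a solo point of $i$. If $y>\ell$, then $e_i(y-)=0$ by (A.5). By (A.4), $0\le e_i(x+)\le\int_x^yg_im'$ for $\ell<x<y$, so $g_i(y)\ge0$. If $y=\ell$, the same inequality holds by Lemma A.2(b).

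Just above $y$ we have $\mathcal AV_i+\pi_i=0$ and $p_i\le1$. Hence $g_i(y)=\frac12\sigma^2(y)V_i''(y+)\le0$. It follows that $g_i(y)=0$ and that $V_i=T_i^y$ just above $y$. By Lemma 1(i), $y<x_i^*$ and $p_i<1$ just above $y$. In particular, nobody contributes just above a solo point. Since $g_i$ is strictly decreasing below $x_i^*$, the solo point is unique.

*Step 2: where solo points occur.* By Lemma A.2(a),
$$p_i(y+)=1>\max_{j\ne i}p_j(y+)\quad\Longrightarrow\quad y\text{ is a solo point of }i.\tag{A.6}$$
The premise holds at the floor for the player who pays for it. By (A.5), it also holds at every atom of $\nu_i$ above $\ell$. This proves the claims about atoms in (ii).

At every other point of $\mathcal C$, all the $p_i$ are continuous, so one of them equals one. Thus
$$\max_ip_i(y+)=1\qquad\text{for all }y\in\mathcal C.\tag{A.7}$$
Consequently, a point of $\mathcal C$ that is followed by an interval outside $\mathcal C$ is a solo point.

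*Step 3: absolute continuity.* Let $B_j=\{y>\ell:p_j(y+)=1\}$. On $B_j$ we have $e_j(y\pm)=0$ and $\bar p_j=1$. Integrate (A.4) over $[y,y']$ with $y,y'\in B_j$. This gives $\nu_{-j}(B_j\cap[y,y'])\le K(y'-y)$, with $K$ uniform on compact sets. So the restriction of $\nu_{-j}$ to $B_j$ has a locally bounded density.

Above $\ell$, the measure $\nu_i$ is carried by $B_i$. By (A.6) and Step 1, at most one point of $B_i$ lies outside $\bigcup_{j\ne i}B_j$. Since $\nu_i\le\nu_{-j}$ for $j\ne i$, part (ii) follows.

*Step 4: $\mathcal C$ is nonempty and $\inf\mathcal C=\ell$.* Otherwise $\ell=a$ and nobody contributes on some interval $(a,c)$. The function $V_1-x$ is nonincreasing and $q_1(a+)=-\infty$. After lowering $c$, we may therefore assume that $q_1<r(V_1(c)-c)$ on $(a,c]$. Let $\tau$ be the hitting time of $c$. Itô's formula for $e^{-rt}X_t$ and Assumptions 1 and 2 give, for $x<c$,
$$V_1(x)-x=\mathbb E^x\Big[\int_0^\tau e^{-rt}q_1(X_t)dt+e^{-r\tau}(V_1(c)-c)\Big]<V_1(c)-c.$$
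This contradicts $p_1\le1$.

*Step 5: the leader.* By Steps 2 and 4, every component of $(\ell,\infty)\setminus\mathcal C$ begins at a solo point. There are thus at most $N$ components. If $\mathcal C$ were unbounded above, it would contain a half-line. By (A.7), $\sum_ip_i\ge1$ there, which is impossible because payoffs are bounded above.

So $y=\max\mathcal C$ exists and is a solo point of some player $i$. If $y$ is the floor or an atom, we take $i$ to be the player who pays there. By the strong Markov property, $V_i-R\pi_i$ is a multiple of $\phi$ on $[y,\infty)$. Also $V_i=T_i^y$ there. Lemma 1(iii) gives $y=\theta_i$, and hence $V_i=Y_i$ on $[\theta_i,\infty)$. ∎

For $c\le\theta_i$, let $H_c$ solve $\mathcal AH+\pi_i=0$ with $H(c)=V_i^0(c)$ and $H'(c)=1$. In Section 3.2.1, $V_i=H_c$ on the pause and $\eta_j(\rho)=H_c'(y)$.

**Lemma A.3.** *We have $H_c'<1$ on $(a,c)$. Suppose that $y<c$ and $H_c'(y)\ge0$. Then $H_{c'}'(y')\ge0$ whenever $y\le y'\le c'\le c$. This inequality is strict if $y'>y$ or $H_c'(y)>0$.*

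**Proof**: For $f=H_c-x$, we have $\mathcal Af+rf(c)=q_i(\theta_i)-q_i>0$ on $(a,c)$. Lemma A.1(b) gives the first claim.

If $H_c'$ has a zero below $c$, let $z$ be the largest. Then $H_c''(z)\ge0$, so $rH_c(z)\ge\pi_i(z)$, and Lemma A.1(b) gives $H_c'<0$ on $(a,z)$. Hence $H_c'(y)\ge0$ implies $H_c'>0$ on $(y,c]$.

Finally, by the first claim, $H_c-H_{c'}$ is nonnegative at $c'$ and has nonpositive slope there. Lemma A.1(b) gives $H_{c'}'\ge H_c'$ on $(a,c']$. ∎

**Proof of Theorem 2**: If $w$ solves (2) with $\rho\ge0$, then $w\ge w_j^0$ by (1) and Lemma 1(ii). Therefore
$$(U_j^w)'(\theta_i)\ge(V_j^0)'(\theta_i)\ge(Y_j+\rho\phi)'(\theta_i)=(\bar\rho_j-\rho)|\phi'(\theta_i)|.\tag{A.8}$$

*Sufficiency.* Consider a profile in (b). By (A.8), $0\le\beta_i<1$. By Lemma A.3, $V_i'\le1$ and $0\le\beta_j\le1$. Since $\rho\ge0$, we also have $V_j'\le1$. The rate $u_i$ is nonnegative by Lemma 1(ii), and $u_j\ge q_i(\theta_i)-q_i>0$. The comparison theorem gives $Z\ge X$, and nobody contributes above $\theta_i$. So the profile is admissible.

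For a profile in (a), take $V_i=V_i^0$. Take $V_j=Y_j+\bar\rho_j\phi$ above $\theta_i$, and constant below $\theta_i$. Both have slope at most one, because $\bar\rho_j\ge0$.

In both cases, fix a player $n\in\{1,2\}$. By (3) and (4), $\mathcal M_nV_n=0$ on $I\cap[\ell,\infty)$. If she pays for the floor, then $\mathcal M_nV_n\le0$ below $\ell$ by Lemma 1(ii). If her opponent pays for it, then $Z_t\ge\ell$ under every deviation. In that case $V_n$ is constant below $\ell$ with $V_n'(\ell)=0$, so the opponent's lift and reflection add nothing to (A.2).

Under any deviation, the last three terms of (A.2) with $f=V_n$ are therefore nonpositive. Under the profile they vanish, because she contributes only where $V_n'=1$.

The function $V_n$ is bounded on $[\theta_i,\infty)$, by the hitting-time representation in the proof of Lemma 1(iv). Near $a$ its slope is zero or one. Since $Z\ge X$, we get $-K-X_t^-\le V_n(Z_t)\le K$ for some constant $K$.

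Localize $M$ and take expectations in (A.2). Remove the localization using $\mathbb E\sup_{s\le t}|X_s|<\infty$, and let $t\to\infty$ using Assumption 1. The payoff integral converges monotonically after $\sup\pi_n$ is subtracted from $\pi_n$. Every deviation thus yields at most $V_n(x)$, and the profile yields $V_n(x)$.

*Necessity.* Take an MPE, with the leader $i$ chosen as in Step 5 above. Write $V_j=Y_j+\rho\phi$ on $[\theta_i,\infty)$. If $\theta_j\ge\theta_i$, then $p_j(\theta_j+)\le1$ gives $\rho\ge0$.

Suppose first that $\ell=\theta_i$. The profile is then the reflecting profile of $i$, and $p_j(\theta_i+)=0$ gives $\rho=\bar\rho_j$. This number is nonnegative, by the previous paragraph if $\theta_j\ge\theta_i$ and by Lemma 1(iv) otherwise. We are in case (a).

Now suppose that $\ell<\theta_i$. The solo point of $i$ is $\theta_i$. Hence $P=(\ell,\theta_i)\setminus\mathcal C$ is empty or a single interval $(y,c)$, where $y$ is the solo point of $j$. Any solo point in $\mathcal C$ is followed by an interval outside $\mathcal C$. So $y$ is the only possible atom or floor in $I\cap[\ell,\theta_i)$, and it belongs to $j$.

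The open set $J=(\ell,\theta_i)\setminus\bar P$ lies in $\mathcal C$ and contains no solo point. By (A.6) and (A.7), $p_1=p_2=1$ on $J$. Equation (A.4) then gives the rates (3) on $J$. In particular, $g_j\ge0$ on $J$.

We claim that, for some $w$, $V_j=U_j^w$ on $(\ell,\theta_i]$ and $P=\Gamma_j(w)\cap(a,\theta_i)$.

- If $P=\emptyset$, then $\ell=a$ and $V_j=x+w$ on $(a,\theta_i)$, with $rw\ge q_j$ there. So $\Gamma_j(w)$ does not meet $(a,\theta_i)$.
- If $P=(y,c)$, then $V_j=T_j^y$ on $P$. If $c<\theta_i$, then $p_j$ is continuous at $c$ and equals one there, so $c=c_j(y)$. If $c=\theta_i$, then $p_j\le1$ gives $c_j(y)\ge\theta_i$. The claim holds with $w=q_j(y)/r$.

By continuity of $V_j$, this $w$ solves (2).

Next, $\rho\ge0$ also when $\theta_j<\theta_i$. Otherwise (2) gives $w<w_j^0$, so $p_j(\theta_i-)\le Y_j'(\theta_i)<p_j(\theta_i+)$, contrary to (A.5).

By (A.8) and (1), $p_j(\theta_i-)>0$. Any atom at $\theta_i$ belongs to $i$ and has mass less than one. So (A.5) gives $p_j(\theta_i+)>0$, which means that $\rho<\bar\rho_j$. It also gives the formula for $\beta_i$ in (4).

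Finally, let $P\ne\emptyset$. By (A.5), $p_i(c-)=1$, so $V_i=H_c$ on $P$ and $\eta_j(\rho)=p_i(y+)$. If $\ell=y$, this slope is zero by Lemma A.2(b). If $\ell=a$, then $p_i(y-)=1$, and (A.5) gives $\eta_j(\rho)>0$ and the formula for $\beta_j$. In every case the profile is $\xi(j,\rho)$. ∎

**Proof of Theorem 3**: For $j=1$ and $\rho\ge0$, we have $\Gamma_1(w)\subset\Gamma_1(w_1^0)=(\theta_1,\infty)$. The pause is therefore empty and $\eta_1\equiv1$. By Theorem 2, this case contributes exactly the rents $[0,\bar\rho_1]\times\{0\}$. The equilibrium is gradual for $\rho<\bar\rho_1$.

For $j=2$, the number $w$ is continuous and strictly increasing in $\rho$. As $\rho$ rises, the pause shrinks continuously, and its left endpoint rises strictly while it is nonempty. So $\eta_2$ is continuous. By Lemma A.3, $\eta_2(\rho)\ge0$ implies $\eta_2(\rho')>0$ for all $\rho'\in(\rho,\bar\rho_2]$. At $\rho=0$ the pause is $(\theta_2,\theta_1)$. Hence $\eta_2(0)=Y_1'(\theta_2)$, which has the sign of $\bar\rho_1$.

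If $\eta^*\le0$, it follows that $\eta_2<0$ on $[0,\bar\rho_2)$ and that $\bar\rho_1<0$. Theorem 2 then gives (i).

If $\eta^*>0$, then $\{\eta_2\ge0\}=[\underline\rho,\bar\rho_2]$ with $\underline\rho<\bar\rho_2$, and $\eta_2>0$ above $\underline\rho$. Moreover, $\underline\rho=0$ if and only if $\bar\rho_1\ge0$, and $\eta_2(\underline\rho)=0$ if and only if $\bar\rho_1\le0$.

Only the rents $(0,0)$ can appear twice in the list of Theorem 2. In $\xi(2,0)$, the atom at $\theta_1$ vanishes and the pause is $(\theta_2,\theta_1)$. Inspection of (3) and (4) shows that $\xi(2,0)$ equals $\xi(1,0)$ if $\bar\rho_1>0$. It equals the reflecting profile of player 2 if $\bar\rho_1=0$. This proves (ii) and (iii). ∎

**Proof of Proposition 1**: By Lemma 1(iv), the function $b=-(R\pi)'/\phi'$ is strictly increasing. Since $F_2=F_1-(1-1/k)b$, and likewise for $\tilde k$, we have $\theta_2\le\theta_1$ in both games.

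Let $G=R\pi+b(\theta_1)\phi$. Let $f$ and $\tilde f$ be the functions $U_2^w$ at the rent $\bar\rho_2$ in the two games. Then $f(\theta_1)=G(\theta_1)/k$ and $\tilde f(\theta_1)=G(\theta_1)/\tilde k$. Put
$$h=r(\tilde f-f)+(1/k-1/\tilde k)\pi,\qquad \Delta=(\tilde f'-f')/S'.$$
By Lemma 1(iv), $h(\theta_1)<0$. The function $h$ is strictly increasing on any interval where $\Delta\ge0$.

We claim that $\Delta\le0$ on $(a,\theta_1)$. Otherwise, let $(z_1,z_2)$ be a component of $\{\Delta>0\}\cap(a,\theta_1)$. Both slopes equal one near $a$, so $z_1>a$ and $\Delta(z_1)=0$. On this component $f'<1$, so $\mathcal Af+\pi/k=0$. Also $\mathcal A\tilde f+\pi/\tilde k\le0$ almost everywhere, by Lemma 1(ii). Hence $\Delta'\le hm'$ almost everywhere on the component. So $h$ is positive somewhere on it, and therefore $h(z_2)>0$. It follows that $z_2<\theta_1$ and $\Delta(z_2)=0$.

If the common slope at $z_2$ is less than one, then $\Delta'=hm'>0$ near $z_2$. This contradicts $\Delta>0$ to the left of $z_2$.

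If the common slope is one, then $z_2$ is the right endpoint of $\{f'<1\}$, so $z_2>x_2^*$. Moreover $x_2^*\ge\tilde x_2^*$, because $q_2-\tilde q_2$ is increasing. Both slopes then equal one on $[z_2,\infty)$. So $h(\theta_1)>h(z_2)>0$, again a contradiction.

Thus $\tilde f'\le f'$ on $(a,\theta_1)$, and the pause for $k$ is contained in the pause for $\tilde k$. By Lemma A.3, $\eta^*>0$ for $\tilde k$ implies $\eta^*>0$ for $k$. Theorem 3 completes the proof. ∎
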